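# A short proof that matrix product states have a univocal holomorphic canonical form

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix product state used as a machine learning model can be published in a form whose parameters reveal nothing beyond the function it computes. Pozas-Kerstjens et al. established this by showing that a skeleton decomposition is a univocal, global and holomorphic canonical form. Their argument rests on the classification of the gauge freedom and on the complex geometry of the space of gauge orbits. We give a self-contained proof that needs neither. One matrix cancellation shows that the canonical form is at once a rational function of the model and a gauge transformation of its parameters. The theorem follows, and so do the geometric facts that were previously its inputs. The argument extends to arbitrary physical and bond dimensions.

## 1 Introduction

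The parameters of a trained model can say more about the training data than its predictions do. When many sets of parameters compute the same function, the particular set reached by training may carry information of its own. Can one choose a set that depends only on the function, and does so smoothly?

For matrix product states (MPS), Pozas-Kerstjens et al. answered this question in their main result [1, Theorem 2], which supports later work on private tensor-network models [2, 3].

**Theorem 1 (Informal version).** *Almost every MPS can be rewritten, without changing the model, so that its parameters are holomorphic functions of the model alone. An attack on these parameters is therefore an attack on the black box, with the same accuracy and regularity.*

The only proof of the full statement that we know is the original one, and it draws on three outside results. The first is the exactness of the skeleton decomposition [4], whose verification is omitted there. The second, used for univocality, is that gauge transformations are the only redundancy of an MPS [5]. The third, used for holomorphy, is the theory of Haegeman et al. [6]: the gauge action is free and proper, so its orbits form a complex manifold, and this manifold is biholomorphic to the set of models.

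The proof given here uses none of these results. It rests on the identity

$$
L_j(s)\,P_j^{-1}=X_{j-1}\,A_j(s)\,X_j^{-1}.
$$

The left-hand side is the canonical form, written with entries of the model only, so it is univocal and holomorphic. The right-hand side is a gauge transformation of the original tensors, so the model is unchanged. The holomorphic map from models to parameters is thus available before any geometry is done, and it can then serve as a chart for the set of models.

The algebraic ingredients have a history. The left-hand side is the cross formula of Oseledets and Tyrtyshnikov [4]; see also [7, Eq. (6)]. The cancellation is a site-dependent version of one familiar from weighted automata and hidden Markov models, and we borrow it from Hsu, Kakade and Zhang [8, Lemma 3]. A related reconstruction under a generic invertibility condition is used in tomography [9]. Coordinates in which each tensor contains an identity block appear in the birational parametrization of tensor train varieties by Borovik et al. [10, Section 6], which is computed by successive matrix factorizations. Explicit charts for matrices of fixed rank are given in [11], and a unique normal form for tensor trains over arbitrary fields in [12]. Our contribution is to show that the cancellation alone can replace all three outside results.

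Section 2 fixes the definitions. Section 3 states and proves the theorem, and Section 4 discusses the proof. Appendix A establishes two extensions that are mentioned without proof in [1].

## 2 Matrix product states as white and black boxes

Consider $N\ge2$ sites, counting the output leg of the model as one of them. As in [1], all legs have the same dimension $d$. An MPS, or *white box*, is a collection $A=\{A_j(s)\}$ with $1\le j\le N$ and $1\le s\le d$. Each $A_1(s)$ is a row, each $A_N(s)$ is a column, and the remaining $A_j(s)$ are $d\times d$ matrices. We regard $A$ as a point of $\mathbb C^n$. Its *black box* is the tensor $M=\pi(A)\in\mathbb C^{d^N}$ given by

$$
M(s_1,\dots,s_N)=A_1(s_1)A_2(s_2)\cdots A_N(s_N). \tag{1}
$$

The gauge group $\mathrm S=\mathrm{GL}_d(\mathbb C)^{N-1}$ acts by

$$
A_j(s)\mapsto G_{j-1}A_j(s)G_j^{-1},\qquad G_0=G_N=1,
$$

which leaves the product (1) unchanged.

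Let $\mathcal W\subseteq\mathbb C^n$ be a set of white boxes. A *canonical form* is a map $A\mapsto\hat A$ from $\mathcal W$ to itself with $\pi(\hat A)=\pi(A)$. It is *univocal* if $\hat A$ depends only on $\pi(A)$. It is *global* if the complement of $\mathcal W$ is an algebraic variety of dimension less than $n$, so that $\mathcal W$ is open and has full measure.¹

Ref. [1] considers two complex structures on the set of black boxes $\mathcal B=\pi(\mathcal W)$. One is that of a submanifold of $\mathbb C^{d^N}$. The other is that of the orbit space $\mathcal W/\mathrm S$. In the latter, a set $V$ is open when $\pi^{-1}(V)$ is open, and a function $h$ on $V$ is holomorphic when $h\circ\pi$ is holomorphic. We will prove that both descriptions are valid and that they agree.

¹ This is the sense in which globality is proved in [1]. The definition there speaks of a smooth exceptional manifold, but singular points must be allowed. The exceptional set contains all the coordinate axes, and no smooth manifold of dimension less than $n$ does.

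## 3 The canonical form from one cancellation

For an arbitrary tensor $M\in\mathbb C^{d^N}$, define the matrices

$$
\begin{aligned}
[L_j(s)]_{\beta\gamma}&=M(1,\dots,1,\beta,s,\gamma,1,\dots,1), &&\text{with $s$ at site } j\le N,\\
[P_j]_{\beta\gamma}&=M(1,\dots,1,\beta,\gamma,1,\dots,1), &&\text{with $\beta$ at site } j<N.
\end{aligned} \tag{2}
$$

The index $\beta$ is absent from the row $L_1(s)$, and $\gamma$ is absent from the column $L_N(s)$. We set $P_N=1$. Let $\mathcal U\subset\mathbb C^{d^N}$ be the open set where $\Delta=\prod_j\det P_j$ does not vanish. On $\mathcal U$ define the skeleton decomposition

$$
\alpha(M)_j(s)=L_j(s)\,P_j^{-1}, \tag{3}
$$

and put $\mathcal W=\pi^{-1}(\mathcal U)$ and $\mathcal B=\pi(\mathcal W)$.

For $M=\pi(A)$, the objects $L_j$ and $P_j^{-1}$ are exactly the $L_j$ and $C_j$ of [1]. The first tensor in (3) is the identity, as it is there, because $L_1(s)$ is row $s$ of $P_1$.

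The right end needs a small correction. In (3) the last tensor is $P_{N-1}$, whereas [1] prints the identity. This factor cannot be discarded, since all the other tensors are unchanged under $M\mapsto2M$. It can instead be absorbed into its neighbour, which gives $\hat A_N=\mathbb 1$ and $\hat A_{N-1}=L_{N-1}$. This is the printed formula with $C_{N-1}$ omitted. We call that version $\alpha'$ and treat both.

**Theorem 1** ([1, Theorem 2]). *The map $A\mapsto\hat A=\alpha(\pi(A))$ is a univocal, global and holomorphic canonical form on $\mathcal W$. The set $\mathcal B$ is an embedded complex submanifold of $\mathbb C^{d^N}$, it coincides as a complex manifold with $\mathcal W/\mathrm S$, and $\alpha:\mathcal B\to\mathcal W$ is a holomorphic right inverse of $\pi$. The same holds with $\alpha'$ in place of $\alpha$.*

*Proof.* **Step 1: the cancellation.** For $A\in\mathbb C^n$ and $1\le j<N$, define $d\times d$ matrices $X_j$ and $Y_j$ by

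$$
\begin{aligned}
\text{row $\beta$ of } X_j&=A_1(1)\cdots A_{j-1}(1)\,A_j(\beta),\\
\text{column $\gamma$ of } Y_j&=A_{j+1}(\gamma)\,A_{j+2}(1)\cdots A_N(1),
\end{aligned}
$$

and set $X_0=X_N=Y_N=1$. Substituting (1) into (2) gives

$$
P_j=X_jY_j,\qquad L_j(s)=X_{j-1}A_j(s)Y_j .
$$

If $A\in\mathcal W$, then $P_j$ is invertible, and hence so are its square factors. Cancelling $Y_j$, we obtain

$$
\hat A_j(s)=L_j(s)\,P_j^{-1}=X_{j-1}\,A_j(s)\,X_j^{-1}. \tag{4}
$$

Thus $\hat A$ is a gauge transform of $A$, and $\pi(\hat A)=\pi(A)$. In other words, $\alpha(\mathcal B)\subseteq\mathcal W$ and $\pi\circ\alpha=\mathrm{id}$ on $\mathcal B$. The form is univocal because (3) involves only $M$. The entries of $\alpha$ are polynomials divided by $\Delta$, so $\alpha$ is holomorphic on all of $\mathcal U$, and $\alpha\circ\pi$ is holomorphic on $\mathcal W$. The same conclusions hold for $\alpha'$, which differs from $\alpha$ by the gauge transformation $G_{N-1}=P_{N-1}^{-1}$.

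**Step 2: globality.** Let $e_1,\dots,e_d$ be the standard basis. Let $E\subset\mathbb C^n$ be the affine subspace defined by the condition

$$
\text{the first row of $A_j(s)$ is $e_s^{\mathsf T}$, for all $s$ and all $j<N$.}
$$

For $A\in E$, multiplying out from the left shows that row $\beta$ of $X_j$ is $e_\beta^{\mathsf T}$, so every $X_j$ is the identity. Symmetrically, every $Y_j$ is the identity if the first column of $A_j(s)$ is $e_s$ for all $s$ and all $j>1$. The two conditions overlap only in the top left entries, where both require $\delta_{s,1}$. Some $A$ therefore satisfies both, and for it $\Delta(\pi(A))=1$. Hence the complement of $\mathcal W$ is the zero set of the nonzero polynomial $\Delta\circ\pi$, and the form is global.

**Step 3: the complex structure.** For $j<N$, the first row of $L_j(s)$ is row $s$ of $P_j$, so $\alpha$ takes values in $E$. For $A\in E\cap\mathcal W$, every $X_j$ is the identity, so (4) gives $\alpha(\pi(A))=A$. Therefore $\pi$ maps the open subset $E\cap\mathcal W$ of $E$ bijectively onto $\mathcal B$, with inverse $\alpha$. Since $\alpha$ is holomorphic on the ambient open set $\mathcal U$, this bijection is a homeomorphism and, by the chain rule, an immersion. So $\mathcal B$ is an embedded complex submanifold, and $\alpha$ and $\alpha'$ restrict to holomorphic maps on it.

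Finally, two points of $\mathcal W$ with the same black box are gauge equivalent to the same $\hat A$, so $\mathcal B=\mathcal W/\mathrm S$ as sets. Both $\pi:\mathcal W\to\mathcal B$ and $\alpha:\mathcal B\to\mathcal W$ are holomorphic. For $V\subseteq\mathcal B$ and a function $h$ on $V$, we have $V=\alpha^{-1}(\pi^{-1}(V))$ and $h=(h\circ\pi)\circ\alpha$. Hence $V$ is open exactly when $\pi^{-1}(V)$ is, and $h$ is then holomorphic exactly when $h\circ\pi$ is. The two complex structures agree. ∎

The privacy guarantee is an immediate consequence. An attack $f:\mathcal W\to\mathbb C$ applied to the published parameters returns $f(\hat A)=(f\circ\alpha)(M)$. The black-box attack $f\circ\alpha$ thus gives the same answers, and it is continuous, $C^k$ or holomorphic whenever $f$ is.

## 4 Discussion

The simplification comes from reversing the order of the argument. If the canonical form is regarded as a gauge-invariant function of the parameters, one must construct the quotient and identify it with the set of models before the function can descend to it. If it is regarded as a function of the entries of $M$, it is holomorphic on an open set of tensors from the start. The classification of the gauge freedom on $\mathcal W$ and the manifold structure of $\mathcal B$ then become consequences of Eq. (4), and no properness argument is needed.

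The proof also shows what the canonical form does. It sets the first row of $A_j(s)$ to $e_s^{\mathsf T}$ for $j<N$, and the remaining $n-(N-1)d^2$ parameters are global coordinates on $\mathcal B$. Recovering them from the black box takes at most $n$ entries of $M$ and $N-1$ matrix inversions.

As in [1], the theorem does not protect information that is present in the black box itself. Nor does it control the conditioning of the $P_j$ near the exceptional set. The factorization $P_j=X_jY_j$ uses the fact that cutting one bond disconnects the chain, so the proof does not apply as it stands to networks with loops.

## Appendix A: Other projections and dimensions

**Other projections.** Suppose that the indices fixed to $1$ in (2) are instead contracted with nonzero vectors $v_j$, one for each site. Step 1 is unchanged after replacing $A_j(1)$ by $\sum_s v_j(s)A_j(s)$. Choose invertible matrices $T_j$ with first row $v_j^{\mathsf T}$. If $P_j^v$ denotes the new matrix, then

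$$
P_j\big((T_1\otimes\dots\otimes T_N)M\big)=T_j\,P_j^v(M)\,T_{j+1}^{\mathsf T}.
$$

The new sets $\mathcal W$ and $\mathcal B$ therefore differ from the old ones by a change of basis on the physical legs. So the form is global and $\mathcal B$ is a submanifold. The last paragraph of Step 3 applies unchanged.

**Other dimensions.** Let site $j$ have physical dimension $d_j$, and let $A_j(s)$ be a $b_{j-1}\times b_j$ matrix, with $b_0=b_N=1$. Assume first that

$$
b_j\le b_{j-1}d_j\quad\text{and}\quad b_{j-1}\le d_jb_j\qquad\text{for all } j. \tag{5}
$$

We use nested index sets, as in [4, 7]. Let $I_0$ and $J_N$ consist of the empty word. By (5), for $1\le j<N$ we can choose ordered sets of $b_j$ words

$$
I_j\subseteq I_{j-1}\times\{1,\dots,d_j\},\qquad J_j\subseteq\{1,\dots,d_{j+1}\}\times J_{j+1}.
$$

Replace (2) by $L_j(s)=M(I_{j-1},s,J_j)$ and $P_j=M(I_j,J_j)$. Let the rows of $X_j$ be the products $A_1(s_1)\cdots A_j(s_j)$ along the words of $I_j$, and let the columns of $Y_j$ be the corresponding products along the words of $J_j$. Step 1 holds word for word.

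Label the basis of bond $j$ by $I_j$. Define $E$ by requiring that row $u$ of $A_j(s)$ be $e_{(u,s)}^{\mathsf T}$ whenever $j<N$ and $(u,s)\in I_j$. Row $u$ of $L_j(s)$ is then row $(u,s)$ of $P_j$, so $\alpha$ takes values in $E$. Row $(u,s)$ of $X_j$ is row $u$ of $X_{j-1}A_j(s)$, so by induction every $X_j$ is the identity on $E$. These are the two facts about $E$ used in Step 3.

The second fact also shows that $\det X_j$ is a nonzero polynomial in $A$. Reflecting the chain shows the same for $\det Y_j$. Hence $\Delta\circ\pi=\prod_j\det X_j\det Y_j$ is a nonzero polynomial, which gives Step 2. All the assertions of Theorem 1 about $\alpha$ follow.

If (5) fails, some bond is larger than it needs to be. When $b_j>b_{j-1}d_j$, view $A_j$ as a $b_{j-1}d_j\times b_j$ matrix, absorb it into $A_{j+1}$, and leave an identity matrix at site $j$. This lowers $b_j$ to $b_{j-1}d_j$ without changing $M$. Conversely, padding with zeros turns any MPS of the smaller size into one of the original size, so the two architectures have the same black boxes. The other inequality is treated symmetrically, and after finitely many reductions (5) holds.

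Now take $\Delta$ and $\alpha$ from the reduced architecture, and pad the output of $\alpha$ with zeros. Since the black boxes are the same, $\Delta\circ\pi$ is still a nonzero polynomial and $\mathcal B$ is the same submanifold. We obtain a univocal, global and holomorphic canonical form, with a holomorphic $\alpha:\mathcal B\to\mathcal W$, for arbitrary dimensions. Only the identification of $\mathcal B$ with the orbit space requires (5).
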